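\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{An elementary proof of the capture history likelihood \\ for spatial wildlife surveys with detection times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When animals compete for traps, their capture histories are dependent. Baer, Borchers and Distiller showed that, if capture times are recorded, the likelihood is nevertheless a product of one spatial integral per animal. Their derivation rests on Jacod's likelihood formula for counting processes.
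In this work, we give a short proof of their theorem that starts from the definition of a compensator. We write the indicator of an event, minus its claimed probability, as an explicit compensated sum over captures, and take the expectation. Neither conditional waiting-time distributions nor a change of measure is needed. The proof covers general at-risk processes, including those that depend on an animal's own activity center.
\end{abstract}

\section{Introduction}

Counting processes are a natural language for wildlife surveys that record when and where each identifiable animal is caught. A model specifies the rate at which each animal is caught in each trap, and inference about abundance requires turning these rates into a likelihood. \citet{borchers2014} did this for proximity detectors, where animals can be treated as independent. Independence fails for single-catch traps, since one capture closes a trap to every other animal, and \citet{distiller2015} proposed an approximate likelihood for that case.

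\citet{baer2026} obtained an exact likelihood covering proximity detectors, multi-catch traps, single-catch traps and removal surveys. The derivation they outline for their Theorem~1 has three steps. Jacod's formula gives the likelihood of the labeled capture histories, the activity centers are integrated out, and the labelings are counted. The last two steps are elementary. The difficulty lies in the first, because the model specifies only a compensator, from which the distribution of the data has to be recovered.

The classical way to recover it is due to \citet{jacod1975}; see also \citet{bremaud1981} and \citet[][Section~II.7]{andersen1993}. One describes the filtration at the jump times, takes regular conditional distributions of each next jump, and proves that their hazards form a compensator. Uniqueness of the compensator identifies these hazards with the given rates, and the likelihood follows by inverting and chaining them, or by a change of measure. The familiar short derivations by the chain rule \citep[e.g.,][Proposition~7.2.III]{daley2003}, including that of \citet[][Proposition~3.1]{rasmussen2018}, \emph{define} the intensity to be such a hazard. They apply to the present model only after the identification has been made.

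Here we bypass that identification. We use the proposed likelihood to compute a running forecast of an event, and apply the fundamental theorem of calculus to the forecast along the realized survey. A single expectation then shows that the initial forecast was correct. The ingredients have a long history. The first-jump equation goes back to \citet{feller1940}, and solving a backward equation to identify a distribution is standard for Markov processes \citep[][Chapter~4]{ethier1986}. The closest construction we know is that of \citet[][Section~4]{confortola2016}, who solve backward stochastic equations by ordinary differential equations between jumps, with an integrand of the same form as ours. They take the conditional distributions of the jumps as known, whereas we use the construction to find the distribution. The two elementary final steps are those of \citet{baer2026}.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:lik} proves the theorem, and Section~\ref{sec:cases} specializes it to competing traps. Section~\ref{sec:disc} reviews what the argument requires.

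\section{Methodology}

\subsection{Setup}
\label{sec:setup}

We use the model and the five assumptions of \citet{baer2026}. Animals $i=1,\dots,N$ have activity centers $\pmb{S}=(\pmb{s}_1,\dots,\pmb{s}_N)$ in a region $\mathcal{E}$, and traps $k=1,\dots,K$ operate during $(0,\tau]$. Write $a=(i,k)$ for an animal--trap pair and $C_a(t)=C_{ik}(t)$ for its number of captures in $(0,t]$. These counts are finite. The filtration is generated by $\pmb{S}$, which is known at time $0$, and by the captures. As in their paper, eligibility information such as the trap deployment schedule is conditioned on throughout.

\begin{asp}
\label{asp:nsj}
No two captures occur at the same time.
\end{asp}

A \emph{history} $h$ is a finite set of points $(t,a)$ with distinct times in $(0,\tau]$, and the full data are the history $H$ of all captures. We write $h_t$ for the part of $h$ up to and including time $t$, and $h_{t-}$ for the part strictly before $t$. The reference measure $\nu$ gives mass one to the empty history. On histories with $m\ge1$ points, it is Lebesgue measure on the times $t_1<\dots<t_m$ multiplied by counting measure on the pairs $a_1,\dots,a_m$.

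The predictable processes are the measurable functions of $(t,\pmb{S},H_{t-})$. Indeed, the counts that determine $H_{t-}$ are adapted and left-continuous, and conversely an event known at time $u$ can be read from $(\pmb{S},H_{t-})$ whenever $t>u$. Let $Y_{ik}(t)\in\{0,1\}$ be a predictable at-risk process, which indicates whether trap $k$ can catch animal $i$ at time $t$. Table~\ref{tab:atrisk} gives four examples, but we do not restrict attention to them. Let $\Lambda_{ik}$ be a cumulative hazard with density $\lambda_{ik}$, nonrandom given $\pmb{S}$.

\begin{table}[ht]
\caption{When an eligible animal--trap pair is at risk.}
\label{tab:atrisk}
\centering
\begin{tabular}{ll}
\hline
Survey & Condition for $Y_{ik}(t)=1$, evaluated just before $t$ \\
\hline
Proximity & Always \\
Multi-catch & Animal $i$ is not being held \\
Single-catch & Animal $i$ is not being held and trap $k$ is open \\
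Removal & Animal $i$ has never been caught and trap $k$ is open \\
\hline
\end{tabular}
\end{table}

\begin{asp}
\label{asp:mh}
The compensator of $C_{ik}$ is $\int_0^t Y_{ik}(u)\,\d\Lambda_{ik}(u)$.
\end{asp}

Let $r_a(t,h)$ be the value of the rate $Y_a(t)\lambda_a(t)$ when the past is $h_{t-}$, and let $q(t,h):=\sum_a r_a(t,h)$ be the total rate. Their dependence on $\pmb{S}$ is left implicit. By the defining property of a compensator \citep[][Chapter~II]{bremaud1981}, Assumption~\ref{asp:mh} says that $\int_0^\tau q(t,H)\,\d t$ is almost surely finite and that
\begin{equation}
\label{eq:comp}
\E\sum_a\int_{(0,\tau]} G_a(t)\,\d C_a(t)
=\E\sum_a\int_0^\tau G_a(t)\,r_a(t,H)\,\d t
\end{equation}
for all nonnegative predictable processes $G_a$.

\subsection{Likelihood}
\label{sec:lik}

We begin with the full data. For $0\le t\le\tau$, the proposed likelihood contribution of the part of $h$ after time $t$ is
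\begin{equation*}
L_t(h):=\Biggl\{\prod_{(u,a)\in h,\ u>t} r_a(u,h)\Biggr\}
\exp\left\{-\int_t^\tau q(u,h)\,\d u\right\}.
\end{equation*}

\begin{lem}
\label{lem:full}
Under Assumptions~\ref{asp:nsj} and~\ref{asp:mh}, $H$ has $\nu$-density $h\mapsto\E L_0(h)$, where the expectation is over $\pmb{S}$.
\end{lem}

\begin{proof}
Since $H$ is finite, it is enough to find $\P(H\in B)$ when $B$ is a measurable set of histories with at most $m$ points, for arbitrary $m$. For a history $h$ with no points after $t$, define the forecast
\begin{equation*}
V(t,h):=\int_{\{g\,:\,g_t=\emptyset\}} 1_B(h\cup g)\,L_t(h\cup g)\,\nu(\d g).
\end{equation*}
This is an ordinary integral, measurable in $(t,\pmb{S},h)$ by Tonelli's theorem. We assume no probabilistic interpretation of it.

The continuation $g$ is either empty or has a first point $(u,a)$, and up to that point the rates are those of $h$. Hence, with $w(t,u):=\exp\{-\int_t^u q(v,h)\,\d v\}$,
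\begin{equation}
\label{eq:first}
V(t,h)=w(t,\tau)\,1_B(h)+\int_t^\tau w(t,u)\sum_a r_a(u,h)\,V\bigl(u,h\cup\{(u,a)\}\bigr)\,\d u.
\end{equation}
The total weight on the right is $w(t,\tau)+\int_t^\tau w(t,u)q(u,h)\,\d u\le1$. (It equals one if $q$ is integrable; otherwise truncate $q$ and use Fatou's lemma.) As $V(t,h)=0$ when $h$ has more than $m$ points, downward induction on the number of points gives $0\le V\le1$.

Suppose that $h$ has no points after $t_0$ and that $q(\cdot,h)$ is integrable on $[t_0,t_1]$. For $t$ in this interval, substitute $w(t,u)=w(t_0,u)/w(t_0,t)$ in \eqref{eq:first}. This shows that $V(\cdot,h)$ is absolutely continuous there and that, almost everywhere,
\begin{equation}
\label{eq:ode}
\partial_t V(t,h)=-\sum_a r_a(t,h)\Bigl[V\bigl(t,h\cup\{(t,a)\}\bigr)-V(t,h)\Bigr].
\end{equation}

Now follow $V(t,H_t)$ through the survey. It starts at $\int_B L_0\,\d\nu$ and ends at $1_B(H)$. At a capture $(t,a)$ it jumps by
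\begin{equation*}
G_a(t):=V\bigl(t,H_{t-}\cup\{(t,a)\}\bigr)-V(t,H_{t-}).
\end{equation*}
Between captures the total rate is almost surely integrable, so \eqref{eq:ode} applies and the derivative is $-\sum_a G_a(t)\,r_a(t,H)$. Adding up the changes gives
\begin{equation}
\label{eq:key}
1_B(H)-\int_B L_0\,\d\nu
=\sum_a\int_{(0,\tau]} G_a(t)\,\bigl\{\d C_a(t)-r_a(t,H)\,\d t\bigr\}.
\end{equation}
Each $G_a$ is predictable, satisfies $|G_a|\le1$, and vanishes after the $(m+1)$th capture. Thus $\sum_a\int|G_a|\,\d C_a\le m+1$. Applying \eqref{eq:comp} to the positive and negative parts of $G_a$ shows that the right side of \eqref{eq:key} is integrable with mean zero. Therefore $\P(H\in B)=\int_B\E L_0\,\d\nu$.
\end{proof}

The other three assumptions describe how the activity centers enter the rates. Let $d_k(\pmb{s})$ be the distance from $\pmb{s}$ to trap $k$.

\begin{asp}
\label{asp:dist}
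$\Lambda_{ik}(t)=\Lambda\{t;d_k(\pmb{s}_i)\}$, with density $\lambda\{t;d_k(\pmb{s}_i)\}$.
\end{asp}

\begin{asp}
\label{asp:iid}
The activity centers are independent, with common density $f$.
\end{asp}

\begin{asp}
\label{asp:sep}
For every $i$, $k$ and $t$, the variable $Y_{ik}(t)$ is conditionally independent of $(\pmb{s}_j)_{j\ne i}$ given $(\pmb{s}_i,H_{t-})$.
\end{asp}

To write $Y_{ik}$ inside an integral over one activity center, we need it as a function of that center and the past. In Table~\ref{tab:atrisk} it is given in this form already. The next lemma supplies the form in general.

\begin{lem}
\label{lem:version}
Under Assumption~\ref{asp:sep}, there are measurable $\{0,1\}$-valued functions $y_{ik}$ such that $Y_{ik}(t)=y_{ik}(t,\pmb{s}_i,H_{t-})$ outside a $\d t\otimes\P$-null set.
\end{lem}

\begin{proof}
Put $W_t:=(\pmb{s}_i,H_{t-})$. Since $Y_{ik}(t)$ is a function of $(\pmb{S},H_{t-})$, Assumption~\ref{asp:sep} gives $Y_{ik}(t)=\E\{Y_{ik}(t)\mid W_t\}$ almost surely for each $t$. To obtain a version that is also measurable in $t$, let $y(t,W_t)$ be the conditional expectation of $Y_{ik}(t)$ given $(t,W_t)$ under $\tau^{-1}\d t\otimes\P$. For each Borel set $D$, the function $t\mapsto\E[\{Y_{ik}(t)-y(t,W_t)\}1_D(W_t)]$ integrates to zero over every Borel set of times, so it vanishes almost everywhere. Letting $D$ range over a countable generating algebra shows that $y(t,W_t)=\E\{Y_{ik}(t)\mid W_t\}$ almost surely for almost every $t$. Take $y_{ik}:=1_{\{y=1\}}$.
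\end{proof}

A change on such a null set leaves the compensator unchanged, so we use these versions from now on.

The observed data are the multiset of nonzero individual capture histories. We encode them as a single history $o$ by numbering the $n$ captured animals $1,\dots,n$ in order of first capture. On these encoded histories we use the reference measure $n!\,\nu(\d o)$, which involves no model parameter.

The statement of \citet{baer2026} presupposes that at-risk status can be evaluated without the unobservable population labels, with one process $Y_{0k}$ serving for all uncaptured animals. We keep this convention. Formally, $y_{\pi(i)k}(t,\pmb{s},\pi h)=y_{ik}(t,\pmb{s},h)$ for every permutation $\pi$ of the labels. Write $Y_{ik}(t;\pmb{s}):=y_{ik}(t,\pmb{s},o_{t-})$, and let $\delta C_{ik}(t)$ indicate a capture of animal $i$ in trap $k$ at time $t$. The index $0$ stands for any uncaptured animal, so $\delta C_{0k}\equiv0$.

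\begin{thm}[Baer, Borchers and Distiller]
\label{thm:lik}
Under Assumptions~\ref{asp:nsj}--\ref{asp:sep}, the observed data have density
\begin{equation*}
\binom{N}{n}\,P_0^{\,N-n}\prod_{i=1}^n P_i,
\end{equation*}
where
\begin{equation}
\label{eq:P}
\begin{split}
P_i:=\int_{\mathcal{E}}
&\Biggl\{\prod_{k=1}^K\prod_{t\le\tau}
\bigl[Y_{ik}(t;\pmb{s})\,\lambda\{t;d_k(\pmb{s})\}\bigr]^{\delta C_{ik}(t)}\Biggr\}\\
&\times\exp\Biggl\{-\sum_{k=1}^K\int_0^\tau Y_{ik}(t;\pmb{s})\,\d\Lambda\{t;d_k(\pmb{s})\}\Biggr\}
f(\pmb{s})\,\d\pmb{s}.
\end{split}
\end{equation}
\end{thm}

\begin{proof}
For a fixed history $h$, the rate $r_{ik}(t,h)=y_{ik}(t,\pmb{s}_i,h_{t-})\,\lambda\{t;d_k(\pmb{s}_i)\}$ involves only the center $\pmb{s}_i$. Grouping the factors of $L_0(h)$ by animal and using Assumption~\ref{asp:iid} gives $\E L_0(h)=\prod_{i=1}^N P_i(h)$, where $P_i(h)$ is \eqref{eq:P} evaluated on $h$.

The full histories that yield $o$ are the relabelings $\pi o$, one for each of the $N!/(N-n)!$ injections $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$. Relabeling preserves $\nu$, since it changes only the discrete coordinates. By Lemma~\ref{lem:full}, the observed data therefore have $\nu$-density
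\begin{equation}
\label{eq:sum}
\sum_\pi\prod_{i=1}^N P_i(\pi o)=\frac{N!}{(N-n)!}\,P_0^{\,N-n}\prod_{i=1}^n P_i,
\end{equation}
where the terms of the sum are equal by the convention on labels. Dividing by $n!$ gives the result.
\end{proof}

The convention on labels is needed only to collapse the sum. Without it there may be no common $P_0$, but the left side of \eqref{eq:sum} is still the density.

The display in \citet{baer2026} does not show the indicators $Y_{ik}$ at the capture times. Taking $G_a=1-Y_a$ in \eqref{eq:comp} shows that, almost surely, captures occur only at risk. So when the at-risk processes do not involve the centers, as in all four of their survey types, these indicators equal one and \eqref{eq:P} is exactly their expression.

Assumption~\ref{asp:sep} also lets $Y_{ik}$ depend on $\pmb{s}_i$. The indicators then restrict the integral to centers from which the recorded captures were possible, and their formula must be read with this restriction. For example, take $N=K=\tau=1$ and a constant hazard $\lambda$, and let the animal be at risk exactly when its center lies in a set of probability $1/2$. A single capture has density $\lambda e^{-\lambda}/2$. Dropping the indicator would give $\lambda(e^{-\lambda}+1)/2$, whose integral over the capture time exceeds one when $\lambda\ge2$.

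\subsection{Single-catch traps and removal surveys}
\label{sec:cases}

In these surveys the at-risk processes are explicit functions of past captures, so Lemma~\ref{lem:version} is not needed. Competition for traps calls for no separate argument. The density is evaluated at a fixed history, which fixes every trap closure, and the only quantities left to average over are the independent activity centers.

As a check on the normalization, consider one single-catch trap that is never reset, and put $\Psi(t):=\int_{\mathcal{E}}\exp[-\Lambda\{t;d_1(\pmb{s})\}]f(\pmb{s})\,\d\pmb{s}$. A capture at time $T$ ends the exposure of every animal, so $P_0=\Psi(T)$ and $P_1=-\Psi'(T)$ for almost every $T$. Theorem~\ref{thm:lik} gives the density $-N\Psi(T)^{N-1}\Psi'(T)$ for the capture time and the probability $\Psi(\tau)^N$ for no capture. This is the distribution of the first of $N$ independent arrival times, censored at $\tau$.

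\section{Discussion}
\label{sec:disc}

\citet{baer2026} reached their likelihood through the general likelihood theory of counting processes. In the proof above, that theory is replaced by the single identity \eqref{eq:key}, which holds path by path and is proved by one-variable calculus. The only property of the compensator that we use is its definition. In particular, we do not need regular conditional distributions, the structure of the filtration at stopping times, product integrals, Girsanov's theorem, or a theorem that the compensator determines the distribution.

No boundedness, continuity or positivity of the capture hazards is required, and the proof of Lemma~\ref{lem:full} never uses the multiplicative form of the rates. The proof of Theorem~\ref{thm:lik} needs only that each animal's rates are functions of time, its own center and past captures that do not refer to the labels. The same argument therefore gives the likelihood under behavioral responses to capture, such as the trap avoidance term in the possum analysis of \citet{baer2026}, with $Y\lambda$ in \eqref{eq:P} replaced by the modified rate.

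\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{andersen1993}
Andersen, P.~K., Borgan, {\O}., Gill, R.~D., and Keiding, N. (1993).
\emph{Statistical Models Based on Counting Processes}. Springer, New York.

\bibitem[Baer et~al.(2026)]{baer2026}
Baer, B.~R., Borchers, D.~L., and Distiller, G. (2026).
Capture history analysis for spatial wildlife surveys with detection times. arXiv:2607.28455.

\bibitem[Borchers et~al.(2014)]{borchers2014}
Borchers, D., Distiller, G., Foster, R., Harmsen, B., and Milazzo, L. (2014).
Continuous-time spatially explicit capture-recapture models, with an application to a jaguar camera-trap survey.
\emph{Methods in Ecology and Evolution}, 5:656--665.

\bibitem[Br\'emaud(1981)]{bremaud1981}
Br\'emaud, P. (1981).
\emph{Point Processes and Queues: Martingale Dynamics}. Springer, New York.

\bibitem[Confortola et~al.(2016)]{confortola2016}
Confortola, F., Fuhrman, M., and Jacod, J. (2016).
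Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control.
\emph{The Annals of Applied Probability}, 26:1743--1773.

\bibitem[Daley and Vere-Jones(2003)]{daley2003}
Daley, D.~J. and Vere-Jones, D. (2003).
\emph{An Introduction to the Theory of Point Processes, Volume I}, 2nd edition. Springer, New York.

\bibitem[Distiller and Borchers(2015)]{distiller2015}
Distiller, G. and Borchers, D.~L. (2015).
A spatially explicit capture-recapture estimator for single-catch traps.
\emph{Ecology and Evolution}, 5:5075--5087.

\bibitem[Ethier and Kurtz(1986)]{ethier1986}
Ethier, S.~N. and Kurtz, T.~G. (1986).
\emph{Markov Processes: Characterization and Convergence}. Wiley, New York.

\bibitem[Feller(1940)]{feller1940}
Feller, W. (1940).
On the integro-differential equations of purely discontinuous Markoff processes.
\emph{Transactions of the American Mathematical Society}, 48:488--515.

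\bibitem[Jacod(1975)]{jacod1975}
Jacod, J. (1975).
Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 31:235--253.

\bibitem[Rasmussen(2018)]{rasmussen2018}
Rasmussen, J.~G. (2018).
Lecture notes: temporal point processes and the conditional intensity function. arXiv:1806.00221.

\end{thebibliography}

\end{document}
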